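# THE NONCONVEX CONES IN A HILBERT SPACE THAT ADMIT AN ISAC TYPE EXISTENCE THEOREM

Claude

*Autonomous unpublished manuscript*

**Abstract.** Isac proved an existence theorem for the complementarity problem on a closed cone whose closed convex hull is pointed and locally compact. We remove both restrictions for continuous bounded mappings that are pseudomonotone in the sense of Brézis. Under his condition on a sphere and a weakened form of his condition on the residual set, the problem is solvable for all such mappings if and only if every bounded sequence in the cone with steps tending to zero has a weak cluster point in the cone. This contains Isac's theorem. For locally connected cones and his original conditions, the same characterization holds with paths in place of sequences. If all continuous bounded mappings are allowed, local compactness of the closed convex hull is necessary and sufficient.

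**2020 Mathematics Subject Classification:** 90C33, 47H05, 47H10.

**Key Words and Phrases:** nonlinear complementarity problem, nonconvex cone, pseudomonotone mapping, exceptional element, weak cluster point.

## 1. Introduction

Complementarity problems describe equilibria under one-sided constraints, and their existence theory is built almost entirely on convex cones. Constraints such as sparsity, or a choice among several regimes, lead to cones that are not convex. A solution on such a cone $D$ is a solution on the closed convex hull $\mathbf K(D)$ that lies in $D$. One must therefore both produce a solution and locate it.

In the Euclidean space this problem was studied by Isac, Kostreva and Polyashuk [11], by means of the exceptional families of elements of [10]. Isac [9] passed to Hilbert spaces with the help of an alternative due to Carbone and Zabreiko [5]. He assumed that $\mathbf K(D)$ is pointed and locally compact, which excludes even the positive cone of $\ell^2$ as a hull. We know of no later extension of his theorem.

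On convex sets, local compactness has long been replaced by conditions on the mapping: see Brézis [2], Carbone and Zabreiko [5], [6], and, for regularized problems, Bianchi, Kassay and Pini [1]. For pseudomonotone mappings these methods give, in general, a weak limit of approximate solutions. Such a limit may leave a closed nonconvex cone.

We determine exactly when this obstacle matters. Our main result, Theorem 5, characterizes the closed cones on which a strengthened form of Isac's theorem holds for all continuous bounded pseudomonotone mappings. They form a strictly larger class than the weakly sequentially closed cones. Theorem 6 gives the characterization under Isac's original conditions, for locally connected cones. Theorem 7 measures, under the hypotheses of Theorem 5 on the mapping, how far from an arbitrary closed cone the solutions on its hull can be. Theorem 8 shows that, without local compactness, continuity and boundedness of the mapping never suffice.

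Two methods are used. The first is continuation along regularized problems, and its ingredients are classical. They are Browder's theorem on continua of fixed points [3], used in complementarity theory by Eaves [7], and the Galerkin method for mappings of monotone type [4]. The second starts from a path whose weak cluster points miss the cone and builds an unsolvable problem from it. It adapts Klee's idea [12] of pushing points along a topological ray.

## 2. Preliminaries

Throughout, $(H,\langle\cdot,\cdot\rangle)$ is a real Hilbert space, $B_\rho=\{x:\|x\|\le\rho\}$, and $P_C$ is the projection onto a closed convex set $C$. A *cone* is a non-empty set $D$ with $tD\subset D$ for all $t\ge0$. Its dual is $D^*=\{y:\langle x,y\rangle\ge0\text{ for all }x\in D\}$.

The letter $D$ always denotes a closed cone, and $\mathbf K=\mathbf K(D)$ is its closed convex hull. We put $\mathbf K_\rho=\mathbf K\cap B_\rho$. Note that $D^*=\mathbf K^*$.

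A *continuum* is a non-empty compact connected set, and a *path* is a continuous mapping defined on $[0,\infty)$. Both notions refer to the norm topology. We use two standard facts.

- Every sequence of continua in a compact metric space has a subsequence converging to a continuum in the Hausdorff metric [14, Chapter IV].
- A locally connected complete metric space is locally path connected [13, §50].

A mapping is *bounded* if it maps bounded sets to bounded sets. Consider $f:\mathbf K\to H$ and sequences in $\mathbf K$ such that

$$x_n\rightharpoonup x,\qquad \limsup_n\langle f(x_n),x_n-x\rangle\le0. \tag{1}$$

The mapping $f$ is *of class* $(S)_+$ if (1) implies $x_n\to x$. It is *pseudomonotone* [2] if (1) implies

$$\liminf_n\langle f(x_n),x_n-y\rangle\ge\langle f(x),x-y\rangle\quad\text{for all }y\in\mathbf K.$$

Taking $y=x$ and passing to subsequences, we see that a pseudomonotone mapping satisfies

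$$x_n\rightharpoonup x\ \Longrightarrow\ \liminf_n\langle f(x_n),x_n-x\rangle\ge0. \tag{2}$$

We call $f$ *admissible* if it is continuous, bounded and pseudomonotone. Continuous bounded mappings that are monotone or of class $(S)_+$ are admissible, and the latter include the completely continuous fields. If $\mathbf K$ is locally compact, then each $\mathbf K_\rho$ is compact, so weakly convergent sequences in $\mathbf K$ converge in norm. In that case *every continuous mapping is admissible*.

A mapping $g:H\to H$ is *strongly continuous* if $x_n\rightharpoonup x$ implies $g(x_n)\to g(x)$. These are exactly the regular completely continuous mappings in the terminology of [9]. We call $f$ *elementary* if $f=Q+g$, where $g$ is strongly continuous and $Q$ is an orthogonal projection, with $Q=0$ when $H$ is separable. Elementary mappings are admissible, because $x\mapsto\langle f(x),x-y\rangle$ is then weakly sequentially lower semicontinuous.

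For a bounded sequence, $\omega(x_n)$ is the set of weak limits of its subsequences. For a bounded path, $\omega(\beta)$ is the set of weak limits of sequences $\beta(t_n)$ with $t_n\to\infty$. Norm cluster points of a path are defined in the same way. A bounded sequence is *slow* if $\|x_{n+1}-x_n\|\to0$.

**Definition 1.** *The cone $D$ has property $(W_s)$ if $\omega(x_n)\cap D\neq\emptyset$ for every slow sequence in $D$. It has property $(W_p)$ if $\omega(\beta)\cap D\ne\emptyset$ for every bounded path in $D$.*

Weak sequential closedness implies $(W_s)$. Sampling a path finely shows that $(W_s)$ implies $(W_p)$. Neither implication can be reversed.

**Examples.** (1) Let $C\subset\mathbb R^m$ be a closed nonconvex cone. The $C$-valued elements of $\ell^2(\mathbb N;\mathbb R^m)$, or of $H^1(0,1;\mathbb R^m)$, form a weakly closed cone. It has $(W_s)$, and its hull is not locally compact.

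(2) The $C$-valued elements of $L^2(0,1;\mathbb R^m)$ form a closed cone without $(W_p)$. Take $a,b\in C$ with $(a+b)/2\notin C$. Let $\beta(t)(s)=a$ if $\sin((1+t)s)\ge0$, and $\beta(t)(s)=b$ otherwise. This path converges weakly to the constant $(a+b)/2$.

(3) Let $(e_n)_{n\ge0}$ be orthonormal, and let $D=\bigcup_{n\ge2}D_n$, where
$$D_n=\{ae_0+b(e_1+e_n):a,b\ge0\}.$$
The distance between points taken from two different $D_n$ is at least the larger of their coefficients $b$. It follows that $D$ is closed. It also follows that a slow sequence either ends up in one $D_n$ or has a cluster point on $\mathbb R_+e_0$. So $D$ has $(W_s)$, although $e_1+e_n\rightharpoonup e_1\notin D$.

(4) Let $D=\{(a,v)\in\mathbb R\times\ell^2:a=\|v\|\}$. Let $w(t)$ run at constant speed along the quarter circle from $e_n$ to $e_{n+1}$ for $n\le t\le n+1$. The path $\beta(t)=(1,w(t))/\sqrt2$ consists of unit vectors of $D$. It converges weakly to $(1/\sqrt2,0)$, whose distance from $D$ is $1/2$.

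(5) With $\beta$ as in (4), the union of the rays through the points $\beta(\sqrt n)$ is a closed, locally connected cone without $(W_s)$. It has $(W_p)$, since a path in it either ends up in one ray or returns to $0$ at arbitrarily large times.

## 3. Complementarity problems

For $f:\mathbf K\to H$, consider

$$NCP(f,D):\quad\text{find }x_*\in D\text{ such that }f(x_*)\in D^*\text{ and }\langle x_*,f(x_*)\rangle=0.$$

Its solutions are the solutions of $NCP(f,\mathbf K)$ that belong to $D$. A point $x\in\mathbf K$ solves $NCP(f,\mathbf K)$ if and only if $\langle f(x),y-x\rangle\ge0$ for all $y\in\mathbf K$.

The next notion is the pointwise form of a condition used by Isac [8], [9].

**Definition 2.** *The mapping $f$ satisfies $(\theta)$ at $x\in\mathbf K$ if there is $y\in\mathbf K$ with $\|y\|<\|x\|$ and $\langle f(x),x-y\rangle\ge0$. The set of points of $\mathbf K$ at which $(\theta)$ fails is denoted by $E(f)$.*

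Note that $0\in E(f)$. For a fixed $\rho>0$, Isac's conditions are:

**(I1)** $(\theta)$ holds at every $x\in\mathbf K$ with $\|x\|=\rho$.

**(I2)** $(\theta)$ holds at every point of the residual set $\mathbf K_\rho\setminus D$.

**Theorem 1.** [9, Theorem 4] *Let $D$ be a closed nonconvex cone such that $\mathbf K$ is pointed and locally compact. If $f:H\to H$ is continuous and bounded and satisfies* (I1) *and* (I2), *then $NCP(f,D)$ has a solution in $B_\rho$.*

We shall relax these conditions in two ways. The first asks for $(\theta)$ only at approximate solutions that stay away from $D$.

**(A)** For every $\varepsilon>0$ there is $\delta>0$ such that $(\theta)$ holds at every $x\in\mathbf K_\rho$ with
$$\operatorname{dist}(x,D)\ge\varepsilon,\qquad|\langle f(x),x\rangle|\le\delta,\qquad\operatorname{dist}(f(x),D^*)\le\delta.$$

The second asks only that the points satisfying $(\theta)$ form a barrier.

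**(B)** Every continuum in $E(f)\cap B_\rho$ that contains $0$ lies in $\{x\in D:\|x\|<\rho\}$.

Clearly (I2) implies (A), and (I1) together with (I2) implies (B).

## 4. Exceptional elements and paths

We first identify the non-zero points of $E(f)$ with the elements from which the exceptional families of [10] are formed.

**Lemma 1.** *A point $x\in\mathbf K\setminus\{0\}$ belongs to $E(f)$ if and only if there is $\mu>0$ such that*

$$f(x)+\mu x\in\mathbf K^*,\qquad\langle f(x)+\mu x,x\rangle=0, \tag{3}$$

*that is, $\mu x=P_{\mathbf K}(-f(x))$.*

**Proof.** If (3) holds, $y\in\mathbf K$ and $\|y\|<\|x\|$, then $\langle f(x),y-x\rangle\ge\mu\langle x,x-y\rangle>0$.

Conversely, let $x\in E(f)$. The choice $y=0$ shows that $\mu=-\langle f(x),x\rangle/\|x\|^2$ is positive. For $w\in\mathbf K\setminus\{0\}$, take $y=sw/\|w\|$ and let $s\uparrow\|x\|$. This gives
$$\langle f(x),w\rangle+\mu\|x\|\|w\|\ge0\quad(w\in\mathbf K),$$
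with equality at $w=x$. Put $w=x+tv$ with $v\in\mathbf K$ and take the right derivative at $t=0$. We obtain $\langle f(x)+\mu x,v\rangle\ge0$. $\square$

**Theorem 2.** [3] *Let $Y$ be a non-empty compact convex set in a Euclidean space, and let $\Psi:Y\times[0,T]\to Y$ be continuous. Then $\{(x,\lambda):\Psi(x,\lambda)=x\}$ contains a continuum meeting both $Y\times\{0\}$ and $Y\times\{T\}$.*

The following consequence is of a standard kind (compare [4]). We prove it in the form that we need.

**Lemma 2.** *Let $f$ be admissible and*
$$Z=\{(x,\lambda)\in\mathbf K_\rho\times[0,\infty):\langle x+\lambda f(x),y-x\rangle\ge0\text{ for all }y\in\mathbf K_\rho\}.$$
*For every $T>0$, the set $Z\cap\{\lambda\le T\}$ is compact and contains a continuum $C_T$ that contains $(0,0)$ and meets $\{\lambda=T\}$.*

**Proof.** Suppose that $(x_j,\lambda_j)\in\mathbf K_\rho\times[0,T]$ and

$$x_j\rightharpoonup x,\qquad z_j\to x,\qquad\langle x_j+\lambda_jf(x_j),x_j-z_j\rangle\le0. \tag{4}$$

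Since $f$ is bounded, $\|x_j-x\|^2+\lambda_j\langle f(x_j),x_j-x\rangle\le o(1)$. By (2), $x_j\to x$. As $Z$ is closed, the choice $z_j=x$ proves the compactness assertion.

Put $\Phi(x,\lambda)=P_{\mathbf K_\rho}(-\lambda f(x))$, so that $Z$ is given by the equation $x=\Phi(x,\lambda)$. Define
$$X_0=\{0\},\qquad X_{j+1}=\operatorname{conv}\big(X_j\cup\Phi(X_j\times[0,T])\big),\qquad X=\overline{\textstyle\bigcup_jX_j}.$$
Then $X$ is a separable closed convex subset of $\mathbf K_\rho$, and $\Phi(X\times[0,T])\subset X$.

Let $y_0=0,y_1,\dots$ be dense in $X$, and put $Y_m=\operatorname{conv}\{y_0,\dots,y_m\}$. Theorem 2 gives a continuum $G_m\subset Y_m\times[0,T]$ of solutions of $x=P_{Y_m}(-\lambda f(x))$ meeting the levels $0$ and $T$. It contains $(0,0)$, the only solution at level $0$.

Let $(x_j,\lambda_j)\in G_{m_j}$ with $m_j\to\infty$. Along a subsequence, $x_j\rightharpoonup x\in X$ and $\lambda_j\to\lambda$. Then (4) holds with $z_j=P_{Y_{m_j}}x$, so $x_j\to x$. In the limit, $\langle x+\lambda f(x),y_i-x\rangle\ge0$ for all $i$, which means that $x=P_X(-\lambda f(x))$. Since $\Phi(x,\lambda)\in X\subset\mathbf K_\rho$, this projection equals $\Phi(x,\lambda)$. Thus $(x,\lambda)\in Z$.

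It follows that $\bigcup_mG_m$ is relatively compact, and that the Hausdorff limit of any convergent subsequence of $(G_m)$ lies in $Z$. Take such a limit as $C_T$. $\square$

Let $\Gamma_0$ be the union of all continua in $E(f)\cap B_\rho$ that contain $0$, and let $\Gamma$ be its closure.

**Theorem 3.** *Let $f$ be admissible, and suppose that $\Gamma_0$ has no point of norm $\rho$. Let $M$ be a closed, locally connected set with $\Gamma\subset M\subset\mathbf K$. Then there is a bounded path $\gamma$ in $M$ such that:*

(i) *the points $x_n=\gamma(n)$ lie in $\Gamma$ and satisfy* (3) *with positive numbers $\mu_n\to0$;*

(ii) $\operatorname{diam}\gamma([n,n+1])\to0$;

(iii) *every point of $\omega(\gamma)=\omega(x_n)$ lies in $B_\rho$ and solves $NCP(f,\mathbf K)$. If $f$ is of class $(S)_+$, every such point is a norm cluster point of $(x_n)$.*

**Proof.** Let $(x,\lambda)\in Z$ with $x\ne0$. Then $\lambda>0$, and $\lambda\langle f(x),y-x\rangle\ge\langle x,x-y\rangle>0$ whenever $y\in\mathbf K$ and $\|y\|<\|x\|$. So $x\in E(f)$.

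The projection of $C_T$ to $H$ therefore lies in $\Gamma_0$, and $\|x\|<\rho$ on $C_T$. By convexity of $\mathbf K$, the points of $C_T$ satisfy

$$\langle x+\lambda f(x),y-x\rangle\ge0\quad\text{for all }y\in\mathbf K. \tag{5}$$

Let $C$ be the closure of $\bigcup_{T>0}C_T$. It is a closed connected subset of $Z$. Its points satisfy (5), and its projection to $H$ lies in $\Gamma$.

For each integer $k\ge0$, the set $C\cap\{k\le\lambda\le k+1\}$ is non-empty and compact. Cover it by finitely many non-empty sets of the form
$$V(U,k)=C\cap\big(U\times(k-1,k+2)\big),$$
where $U$ is open in $M$, path connected, and of diameter less than $1/(k+1)$.

Take all the chosen pairs $(U,k)$ as vertices of a graph, and join two of them when the corresponding sets $V$ intersect. The graph is infinite and locally finite. It is connected, because the sets $V$ form an open cover of the connected space $C$. By König's lemma it contains a sequence of distinct vertices $(U_n,k_n)$, each adjacent to the next. Necessarily $k_n\to\infty$, and we may assume that all $k_n\ge1$.

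Choose $(x_n,\lambda_n)\in V(U_n,k_n)\cap V(U_{n+1},k_{n+1})$, and define $\gamma$ on $[n,n+1]$ by joining $x_n$ to $x_{n+1}$ inside $U_{n+1}$. Then (ii) holds, and (5) gives (i) with $\mu_n=1/\lambda_n$.

Finally, let $x_n\rightharpoonup x$ along a subsequence. Then $x\in\mathbf K_\rho$. By (5),
$$\langle f(x_n),x_n-y\rangle\le\mu_n\langle x_n,y-x_n\rangle\to0\quad(y\in\mathbf K).$$
The choice $y=x$ gives (1). Pseudomonotonicity then yields $\langle f(x),x-y\rangle\le0$ for all $y\in\mathbf K$. If $f$ is of class $(S)_+$, then (1) also gives norm convergence of the subsequence. $\square$

The next theorem goes the other way, from a path to a mapping.

**Theorem 4.** *Let $\rho>0$, and let $\beta$ be a path in $\mathbf K_1$ with $\operatorname{dist}(\beta(t),D)\to0$ and $\omega(\beta)\cap D=\emptyset$. Then there is an elementary mapping $f$ such that:*

(i) *$f$ satisfies* (I1) *and* (A), *and also* (I2) *if $\beta$ lies in $D$;*

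(ii) *every solution of $NCP(f,\mathbf K)$ has the form $cu$ with $u\in\omega(\beta)$ and $c\ge\rho$.*

*In particular, $NCP(f,D)$ has no solution.*

**Proof.** *Normalization.* Since $0\notin\omega(\beta)$, after discarding an initial interval we have $\inf_t\|\beta(t)\|>0$. Put $\gamma=\beta/\|\beta\|$ and $L=\omega(\gamma)$. Then $\operatorname{dist}(\gamma(t),D)\to0$. Each point of $L$ equals $u/r$ for some $u\in\omega(\beta)$ and $0<r\le1$, so $L\cap D=\emptyset$. A unit vector in $L$ would be a norm cluster point of $\gamma$, hence a point of $D$. Thus all points of $L$ have norm less than $1$.

*Construction.* Let $H_0=H$ if $H$ is separable, and let $H_0$ be the closed linear span of $\gamma$ otherwise. Let $Q$ be the orthogonal projection onto $H_0^\perp$. With an orthonormal basis $(e_i)$ of $H_0$, put
$$p(x)=\sum_i2^{-i}|\langle x,e_i\rangle|.$$
This seminorm is a norm on $H_0$, and it metrizes the weak topology on the balls of $H_0$. Hence $L$ is non-empty and $p$-compact. The function
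$$h(x)=\min_{u\in L}p(x-\rho u)$$
is weakly sequentially continuous on $H$, and its zero set in $H_0$ is $\rho L$.

The function $\eta(t)=h(\rho\gamma(t))$ is positive, because $\gamma(t)\notin L$. It tends to $0$, by the definition of $L$. Put
$$m_k=\sup_{t\ge k}\eta(t),\qquad\varphi(r)=\sum_{k=0}^\infty\max\{0,\,2-r/m_k\}\quad(r>0).$$
Since $m_k\downarrow0$, the sum is locally finite. So $\varphi$ is continuous, and $\varphi(r)\to\infty$ as $r\to0$. At $r=\eta(t)$, each term with $k\le t$ is at least $1$. Therefore

$$\varphi(\eta(t))>t\quad\text{for all }t\ge0. \tag{6}$$

Define $G(0)=0$ and $G(r)=-e^{-\varphi(r)}\gamma(\varphi(r))$ for $r>0$. Then $G$ is continuous on $[0,\infty)$, so $g=G\circ h$ is strongly continuous. Let $f=Q+g$.

*Proof of* (ii). Let $x$ solve $NCP(f,\mathbf K)$. If $h(x)>0$ and $t=\varphi(h(x))$, then $\langle f(x),\gamma(t)\rangle=-e^{-t}<0$, contrary to $f(x)\in\mathbf K^*$. Hence $h(x)=0$, and $\|Qx\|^2=\langle f(x),x\rangle=0$. Thus $x\in\rho L$, which gives (ii).

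*Proof of* (i). Let $x\in E(f)\setminus\{0\}$, take $\mu$ from Lemma 1, and put $w=-g(x)/\mu\in\mathbf K\cap H_0$. Then $f(x)+\mu x=(Q+\mu I)(x-w)$. By (3),
$$0\le\langle f(x)+\mu x,w-x\rangle\le-\mu\|x-w\|^2.$$
So $x=w$. In particular $h(x)>0$, and with $t=\varphi(h(x))$ we have

$$x=\|x\|\gamma(t),\qquad\langle f(x),x\rangle=-\|x\|e^{-t}. \tag{7}$$

If $\|x\|=\rho$, then $t=\varphi(\eta(t))$, contrary to (6). This proves (I1). If $\beta$ lies in $D$, then (7) gives $E(f)\subset D$, and (I2) holds.

Given $\varepsilon>0$, choose $T$ such that $\rho\operatorname{dist}(\gamma(t),D)<\varepsilon$ for $t>T$. Suppose that $x\in E(f)\cap B_\rho$ and $\operatorname{dist}(x,D)\ge\varepsilon$. Then $\|x\|\ge\varepsilon$, and $t\le T$ in (7). Hence $|\langle f(x),x\rangle|\ge\varepsilon e^{-T}$, so (A) holds with $\delta=\varepsilon e^{-T}/2$. $\square$

## 5. Existence theorems with respect to nonconvex cones

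**Lemma 3.** *Let $f$ be admissible. Assume* (I1) *and* (A), *or assume* (B). *Then there is a slow sequence $(d_n)$ in $D\cap B_\rho$ such that every point of $\omega(d_n)$ solves $NCP(f,\mathbf K)$. If $f$ is of class $(S)_+$, then also $\omega(d_n)\subset D$.*

**Proof.** In both cases Theorem 3 applies with $M=\mathbf K$ and gives a slow sequence $(x_n)$ in $\Gamma$. Under (B) we have $\Gamma\subset D$, and we take $d_n=x_n$.

Now assume (I1) and (A). By Lemma 1, $x_n\in E(f)$. By (3),
$$|\langle f(x_n),x_n\rangle|\le\mu_n\rho^2\to0,\qquad\operatorname{dist}(f(x_n),D^*)\le\mu_n\rho\to0.$$
So (A) forces $\operatorname{dist}(x_n,D)\to0$. Choose $d_n'\in D$ with $\|d_n'-x_n\|\to0$, and put $d_n=P_{B_\rho}d_n'$. Then $d_n\in D\cap B_\rho$ and $\|d_n-x_n\|\to0$.

In both cases the assertions follow from Theorem 3(iii) and the closedness of $D$. $\square$

We can now prove the main result.

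**Theorem 5.** *Let $D$ be any closed cone in a real Hilbert space, and let $\rho>0$. The following are equivalent:*

(a) *$D$ has property $(W_s)$.*

(b) *For every admissible $f$ satisfying* (I1) *and* (A), *the problem $NCP(f,D)$ has a solution $x_*$ with $\|x_*\|\le\rho$.*

(c) *For every elementary $f$ satisfying* (I1) *and* (A), *the problem $NCP(f,D)$ has a solution.*

**Proof.** Assume (a), and take $(d_n)$ from Lemma 3. Any point of the non-empty set $\omega(d_n)\cap D$ lies in $B_\rho$ and solves $NCP(f,D)$. So (b) holds. Clearly (b) implies (c).

Suppose that (a) fails. After scaling, there is a slow sequence $(x_n)$ in $D\cap B_1$ with $\omega(x_n)\cap D=\emptyset$. Consider the polygonal path

$$\beta(n+s)=(1-s)x_n+sx_{n+1}\qquad(0\le s\le1). \tag{8}$$

It lies in $\mathbf K_1$. Since the sequence is slow, $\operatorname{dist}(\beta(t),D)\to0$ and $\omega(\beta)=\omega(x_n)$. By Theorem 4, (c) fails. $\square$

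**Remarks.** 1. Theorem 5 contains Theorem 1. If $\mathbf K$ is locally compact, then $D$ is weakly sequentially closed and every continuous mapping is admissible. Moreover, (I2) implies (A). Pointedness is not needed.

2. The improvement is strict even in the plane. Let $D$ be the union of the two non-negative half-axes, and let $f(a,b)=(2a+b-2,\ a+2b-1)$. By Lemma 1 and strong monotonicity, the non-zero points of $E(f)$ are
$$x_\mu=\frac{(3+2\mu,\ \mu)}{(\mu+1)(\mu+3)},\qquad\mu>0.$$
They lie outside $D$ and tend to $0$ as $\mu\to\infty$. So (I2) fails for every $\rho$.

On the other hand $\|x_\mu\|<1$, so (I1) holds with $\rho=1$. If $\operatorname{dist}(x_\mu,D)\ge\varepsilon$, then $\mu\ge\varepsilon$ and $|\langle f(x_\mu),x_\mu\rangle|=\mu\|x_\mu\|^2\ge\varepsilon^3$. So (A) holds, and Theorem 5 applies. The solution is $(1,0)$.

Under Isac's original conditions, still more cones are allowed, such as the one in Example (5).

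**Theorem 6.** *Let $D$ be a closed, locally connected cone, and let $\rho>0$. The following are equivalent:*

(a) *$D$ has property $(W_p)$.*

(b) *For every admissible $f$ satisfying* (B), *the problem $NCP(f,D)$ has a solution in $B_\rho$.*

(c) *For every elementary $f$ satisfying* (I1) *and* (I2), *the problem $NCP(f,D)$ has a solution.*

**Proof.** Under (B), Theorem 3 applies with $M=D$. If (a) holds, the resulting path has a weak cluster point in $D$. This point lies in $B_\rho$ and solves $NCP(f,D)$, so (b) holds.

Since (I1) and (I2) imply (B), (b) implies (c).

If (a) fails, then after scaling there is a path $\beta$ in $D\cap B_1$ with $\omega(\beta)\cap D=\emptyset$. By Theorem 4, (c) fails. $\square$

Condition (B) can be checked near $D$, or even on $D$ alone. In the next statement, interior and boundary are relative to $\mathbf K$.

**Corollary 1.** *Let $D$ have $(W_s)$, or let it be locally connected and have $(W_p)$. Let $f$ be admissible and satisfy $(\theta)$ at all $x\in D$ with $\|x\|=\rho$. Assume one of the following:*

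(1) *$(\theta)$ holds on $(V\cap\mathbf K_\rho)\setminus D$ for some open set $V\supset D\cap B_\rho$;*

(2) *$(\theta)$ holds at the non-zero boundary points of $D$ in $B_\rho$, and $P_{\mathbf K}(-f(0))$ is an interior point of $D$.*

*Then $NCP(f,D)$ has a solution in $B_\rho$.*

**Proof.** Let $C\subset E(f)\cap B_\rho$ be a continuum containing $0$. We claim that the closed set $C\cap D$ is open in $C$.

In case (1) it equals $C\cap V$. In case (2) its non-zero points are interior points of $D$. Moreover, for $x\in C\setminus\{0\}$ near $0$, continuity gives $P_{\mathbf K}(-f(x))\in D$, and then $x\in D$ by Lemma 1. This proves the claim.

Hence $C\subset D$, and so $C$ has no point of norm $\rho$. Thus (B) holds, and Lemma 3 or Theorem 6 gives the solution. $\square$

## 6. Arbitrary closed cones and arbitrary continuous mappings

The same arguments give a sharp result when nothing is assumed about the closed cone $D$. Define
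$$\kappa(D)=\sup_{(x_n)}\ \inf_{u\in\omega(x_n)}\operatorname{dist}(u,D),$$
where the supremum is over the slow sequences in $D\cap B_1$. Define also
$$\Delta(f)=\inf\{\operatorname{dist}(x,D):x\in B_\rho\text{ solves }NCP(f,\mathbf K)\}.$$

**Theorem 7.** *Let $D$ be any closed cone, let $\rho>0$, and let $\mathcal F$ be the class of admissible mappings satisfying* (I1) *and* (A).

(i) *If $f\in\mathcal F$ is of class $(S)_+$, in particular if it is a completely continuous field, then $NCP(f,D)$ has a solution in $B_\rho$.*

(ii) *For every $f\in\mathcal F$, the problem $NCP(f,\mathbf K)$ has a solution $x_*\in B_\rho$ with*
$$\operatorname{dist}(x_*,D)\le\|x_*\|\sqrt{1-\|x_*\|^2/\rho^2}\le\rho/2.$$

(iii) $\sup_{f\in\mathcal F}\Delta(f)=\rho\,\kappa(D)$.

**Proof.** Let $f\in\mathcal F$, and take $(d_n)$ from Lemma 3. That lemma gives (i).

Let $d_n\rightharpoonup x_*$ along a subsequence. For $s\ge0$ we have $sd_n\in D$, so
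$$\operatorname{dist}(x_*,D)^2\le\limsup_n\|x_*-sd_n\|^2\le(1-2s)\|x_*\|^2+s^2\rho^2.$$
The choice $s=\|x_*\|^2/\rho^2$ gives (ii).

The slow sequence $(d_n/\rho)$ shows that $\Delta(f)\le\rho\kappa(D)$. Since the identity belongs to $\mathcal F$, this proves (iii) when $\kappa(D)=0$. Otherwise, take any slow sequence in $D\cap B_1$ with $m=\inf_{u\in\omega(x_n)}\operatorname{dist}(u,D)>0$, and apply Theorem 4 to the path (8). We obtain $f\in\mathcal F$ with $\Delta(f)\ge\rho m$. Taking the supremum over such sequences proves (iii). $\square$

The constant $1/2$ is optimal, even under (I1) and (I2). To see this, apply Theorem 4 to the path in Example (4).

Finally, we determine the cones on which Theorem 1 holds for its original class of mappings.

**Theorem 8.** *Let $D$ be a closed cone and $\rho>0$. The problem $NCP(f,D)$ is solvable for every continuous bounded $f:H\to H$ satisfying* (I1) *and* (I2) *if and only if $\mathbf K$ is locally compact.*

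**Proof.** Sufficiency follows from Theorem 5 and the first remark after it.

Suppose that $\mathbf K$ is not locally compact. Then there are unit vectors $v_n\in\mathbf K$ with $v_n\rightharpoonup v$ and $\|v_n-v\|\ge c>0$. Passing to a subsequence, we may assume that $\langle v_n-v,v_{n+1}-v\rangle\to0$. The polygonal path $\gamma$ through the $v_n$ lies in $\mathbf K_1$ and converges weakly to $v$. Also $\liminf_{t\to\infty}\|\gamma(t)-v\|^2\ge c^2/2$. So $\gamma$ has no norm cluster point.

Fix a unit vector $d\in\mathbf K$, and put
$$F(x,t)=d+\min\{\|x\|,\tfrac12\}\,\gamma(t).$$
Then $F(x,t)\in\mathbf K$ and $\frac12\le\|F(x,t)\|\le\frac32$.

We claim that each $z\ne0$ has an open neighborhood $U_z\subset H\setminus\{0\}$ and a number $t_z\ge0$ such that $F(x,t)$ is not a positive multiple of $x$ for $x\in U_z$ and $t\ge t_z$. Otherwise $F(x_n,t_n)=c_nx_n/\|x_n\|$ with $x_n\to z$, $t_n\to\infty$ and $c_n\in[\frac12,\frac32]$. A subsequence of $\gamma(t_n)$ would then converge in norm, which is impossible.

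Let $(\psi_z)$ be a locally finite partition of unity on $H\setminus\{0\}$ subordinate to $(U_z)$, and let $\tau=\sum_zt_z\psi_z$. Define $T(0)=d$ and $T(x)=F(x,\tau(x))$ for $x\neq0$. The mapping $T$ is bounded and continuous; at $0$ this follows from $\|T(x)-d\|\le\|x\|$.

For $x\ne0$, some $z$ with $\psi_z(x)>0$ satisfies $t_z\le\tau(x)$. So $T(x)$ is not a positive multiple of $x$, and $\langle T(x),x\rangle<\|T(x)\|\|x\|$.

Let $f=-T$. For $x\in\mathbf K\setminus\{0\}$, take $y=sT(x)/\|T(x)\|$ with $s<\|x\|$ sufficiently close to $\|x\|$. Then
$$\langle f(x),x-y\rangle=s\|T(x)\|-\langle T(x),x\rangle>0.$$
So (I1) and (I2) hold. However, $T(x)\in\mathbf K$ and $\langle f(x),T(x)\rangle<0$ for every $x$. Hence $f(x)$ never belongs to $D^*=\mathbf K^*$, and there is no solution. $\square$

## 7. Comments

Local compactness plays two roles in Theorem 1. It makes every continuous mapping admissible, and Theorem 8 shows that it cannot be spared if all such mappings are allowed. It also keeps a weak limit of approximate solutions inside the cone. For admissible mappings under (I1) and (A), Theorem 5 shows that the exact requirement for this is $(W_s)$.

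One case is not settled here. For admissible mappings under the original conditions (I1) and (I2), property $(W_s)$ is always sufficient and property $(W_p)$ is always necessary, by Theorems 5 and 4. Theorem 6 closes this gap for locally connected cones. We have not determined the exact condition for the remaining cones.

## References

[1] M. Bianchi, G. Kassay and R. Pini, *Regularization of Brézis pseudomonotone variational inequalities*, Set-Valued Var. Anal., **29**(2021), 175-190.

[2] H. Brézis, *Équations et inéquations non linéaires dans les espaces vectoriels en dualité*, Ann. Inst. Fourier, **18**(1968), 115-175.

[3] F. E. Browder, *On continuity of fixed points under deformations of continuous mappings*, Summa Brasil. Math., **4**(1960), 183-191.

[4] F. E. Browder, *Fixed point theory and nonlinear problems*, Bull. Amer. Math. Soc., **9**(1983), 1-39.

[5] A. Carbone and P. P. Zabreiko, *Some remarks on complementarity problems in a Hilbert space*, Z. Anal. Anwend., **21**(2002), 1005-1014.

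[6] A. Carbone and P. P. Zabreiko, *Explicit and implicit complementarity problems in a Hilbert space*, Z. Anal. Anwend., **22**(2003), 33-42.

[7] B. C. Eaves, *On the basic theorem of complementarity*, Math. Programming, **1**(1971), 68-75.

[8] G. Isac, *A generalization of Karamardian's condition in complementarity theory*, Nonlinear Analysis Forum, **4**(1999), 49-63.

[9] G. Isac, *On the complementarity problem with respect to a nonconvex cone in a Hilbert space*, Fixed Point Theory, **4**(2003), 223-236.

[10] G. Isac, V. A. Bulavski and V. V. Kalashnikov, *Exceptional families, topological degree and complementarity problems*, J. Global Optim., **10**(1997), 207-225.

[11] G. Isac, M. M. Kostreva and M. Polyashuk, *Relational complementarity problem*, From Local to Global Optimization (eds. A. Migdalas et al.), Kluwer Academic Publishers, 2001, 327-339.

[12] V. L. Klee, *Some topological properties of convex sets*, Trans. Amer. Math. Soc., **78**(1955), 30-45.

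[13] K. Kuratowski, *Topology*, Vol. II, Academic Press, New York, 1968.

[14] S. B. Nadler, Jr., *Continuum Theory: An Introduction*, Marcel Dekker, New York, 1992.
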